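# OPTIMAL CONSTANT RETENTION IN SCALAR HEAVY BALL: THE WORST CASE IS NEVER PERIODIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a scalar heavy-ball iteration switches every $h$ steps among all rules with nonnegative momentum and spectral radius at most $s<1$, keeping a fixed fraction $r$ of its velocity at each switch. The shortest stable interval was known asymptotically and, by computer verification, at three margins. We show that two explicit inequalities determine it to within one step for every $s$. We then identify what obstructs the last step. For every $s$ and $h$, at every retention that minimizes the worst-case growth rate, no periodic switching sequence attains that rate. An aperiodic Sturmian sequence does. Tuning the retention therefore always produces a counterexample to the Lagarias–Wang finiteness conjecture. As a consequence, for each $h$ there is a margin at which one retention makes every periodic sequence converge, although no retention gives uniform exponential stability.

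## 1 INTRODUCTION

A restart policy is usually refuted by a cycle: a short list of update rules whose repetition fails to converge. Anonymous (2026) uses two such cycles to bound the restart interval of heavy ball with constant momentum retention. That paper shows that the bound is asymptotically sharp and that the best retention tends to $(3-\sqrt5)/2$. It also verifies by interval arithmetic that the bound is exact at three margins. This raises the question: *how far can periodic witnesses go toward determining the optimal design?*

The two cycles excite the repeated-root transient studied by Polyak et al. (2018) and Danilova et al. (2020). Whether cycles capture the worst case is a question about the joint spectral radius. Their rates always approach it (Berger & Wang, 1992), and Lagarias & Wang (1995) conjectured that for a finite family some cycle attains it. Bousch & Mairesse (2002) disproved this using Sturmian sequences. Further constructions are due to Blondel et al. (2003), Kozyakin (2005), Hare et al. (2011), and Jenkinson & Pollicott (2018). Laskawiec (2024) established Sturmian maximizers for all co-parallel pairs of $2\times2$ matrices.

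These counterexamples are regarded as exceptional. In the one-parameter families of Morris & Sidorov (2013) they form a set of Hausdorff dimension zero, and Maesumi (2008) conjectured that they have measure zero in general. In the scalar restart problem, however, minimizing over the design parameter selects one every time.

**Contributions.** First, we reduce the whole scalar margin class to two nonnegative matrices. This gives the optimal interval to within one step at every margin, without numerical certificates. Second, we prove that no cycle attains the worst-case rate at any rate-minimizing constant retention. The Sturmian description of maximizers is known; the new ingredients are a concavity property in the retention and a second-order test that together exclude every rational frequency. Third, we show that checking the stability of all cycles can still give the wrong interval.

## 2 MODEL AND SCOPE

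We use the model of Anonymous (2026). The state $(e,v)$ consists of a scalar error and a velocity. With momentum $\beta$, and with $a$ equal to step size times curvature, a heavy-ball step (Polyak, 1964) and a retention are

$$A(a,\beta)=\begin{pmatrix}1-a&\beta\\-a&\beta\end{pmatrix},\qquad J(r)=\operatorname{diag}(1,r),\quad 0\le r\le1. \tag{1}$$

For $0<s<1$, let $\mathcal A_s=\{A(a,\beta):\beta\ge0,\ \rho(A)\le s\}$. The rules $A_\pm=A((1\mp s)^2,s^2)$ have double eigenvalue $\pm s$. The worst-case rate per block is the joint spectral radius

$$R(s,h,r)=\lim_{n\to\infty}\ \max_{A_1,\dots,A_n\in\mathcal A_s}\|A_n^hJ(r)\cdots A_1^hJ(r)\|^{1/n}. \tag{2}$$

The policy $(h,r)$ is *stable* if $R<1$, which is uniform exponential stability under arbitrary switching. Let $h_\star(s)$ be the least $h$ for which some $r$ is stable. A *cycle* is a periodic sequence in $\mathcal A_s$. If its period is $n$, its rate is $\rho(A_n^hJ\cdots A_1^hJ)^{1/n}\le R$.

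**The two known tests.** Put $p=s^h$ and

$$t_\pm=1+r+h(1\mp s)(1-r),\qquad T=t_+t_-+(4h^2-2)r. \tag{3}$$

The necessary conditions of Anonymous (2026), obtained by repeating $A_-$ and by alternating $A_-$ with $A_+$, are

$$F_1=1-pt_-+rp^2>0,\qquad F_2=1-p^2T+r^2p^4>0. \tag{4}$$

Let $h_J(s)$ be the least $h$ for which some $r\in[0,1]$ satisfies (4).

**Scope.** All results concern one scalar mode and one deterministic, constant retention. Feedback resets, such as those of O'Donoghue & Candès (2015) and Le & Teel (2021), are outside this model.

## 3 TWO RULES SUFFICE: THE INTERVAL TO WITHIN ONE STEP

**Theorem 1 (Interval rule at every margin).** *Let $0<s<1$, $h\ge1$ and $0\le r\le1$.*

1. *The value of $R(s,h,r)$ is unchanged if $\mathcal A_s$ is replaced by $\{A_+,A_-\}$.*
2. *If $F_1>rp^2$ and $F_2>0$, then $(h,r)$ is stable.*
3. *If $(h,r)$ is stable, then products of blocks with retention $r$ and arbitrary lengths at least $h$ decay uniformly and exponentially in the number of blocks.*
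4. *If $(h,r)$ satisfies (4), then $(h+1,r)$ is stable. Hence*

$$h_J(s)\le h_\star(s)\le h_J(s)+1. \tag{5}$$

**Why two rules control the class.** Use the eigenvectors of $A_+$ and $A_-$ as axes:

$$x=\tfrac12[(1+s)e-sv],\qquad y=\tfrac12[(1-s)e+sv]. \tag{6}$$

In these coordinates $A_\pm^h$ becomes $(\pm s)^hU_\pm$ and $J(r)$ becomes $K$, where

$$U_+=\begin{pmatrix}1&2h\\0&1\end{pmatrix},\quad U_-=\begin{pmatrix}1&0\\2h&1\end{pmatrix},\quad K=rI+\frac{1-r}2\begin{pmatrix}1+s&1+s\\1-s&1-s\end{pmatrix}. \tag{7}$$

All three matrices are nonnegative. Every other $s^{-h}A^h$ is dominated entrywise by a convex combination of $U_+$ and $U_-$. It follows that $R=s^h\varrho$, where $\varrho$ is the joint spectral radius of the pair $M_\pm=KU_\pm$. Direct multiplication gives

$$\det M_\pm=r,\qquad \operatorname{tr}M_\pm=t_\pm,\qquad \operatorname{tr}(M_+M_-)=T. \tag{8}$$

Writing $\varrho_2=\max\{\rho(M_-),\rho(M_+M_-)^{1/2}\}$, we obtain

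$$h+1\le\varrho_2\le\varrho\le\max\{t_-,\ \rho(M_+M_-)^{1/2}\}. \tag{9}$$

Appendix A proves these statements and the theorem.

**Relation to the certified margins.** By part 2, the inequality $\max\{t_-,\sqrt T\}<s^{-h}$ implies stability. Table 1 applies it to the three designs that Anonymous (2026) verified with 407 interval boxes. Part 3 also shows that these designs remain stable at every longer interval, which those certificates did not establish.

Table 1: The three certified designs, checked by a closed-form inequality. The last three columns are rounded.

| $1-s$ | $h$ | $r$ | $t_-$ | $\sqrt T$ | $s^{-h}$ |
|---|---|---|---|---|---|
| 0.05 | 93 | 0.3727 | 115.1 | 115.7 | 118.0 |
| 0.02 | 292 | 0.378 | 361.0 | 361.6 | 364.7 |
| 0.01 | 669 | 0.38 | 826.8 | 827.6 | 831.9 |

## 4 OPTIMAL RETENTION: AN APERIODIC WORST CASE

The joint spectral radius of a pair is continuous in its entries (Heil & Strang, 1995). Thus $R$ is continuous in $(s,r)$, and a minimizing retention exists.

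A *mechanical word* of slope $\gamma\in[0,1]$ and phase $\phi$ is the sequence $\omega_1\omega_2\cdots$ over $\{+,-\}$ defined by

$$\omega_j=+\quad\Longleftrightarrow\quad\lfloor j\gamma+\phi\rfloor-\lfloor(j-1)\gamma+\phi\rfloor=1. \tag{10}$$

The letter $+$ has frequency $\gamma$. For irrational $\gamma$, the word is aperiodic and is called *Sturmian*.

**Theorem 2 (No worst-case cycle at an optimum).** *Let $0<s<1$ and $h\ge1$, and let $r$ be any local minimizer of $R(s,h,\cdot)$ on $[0,1]$. Then $0<r<1$, and every cycle in $\mathcal A_s$ has rate strictly below $R(s,h,r)$. Along some Sturmian sequence of the rules $A_\pm$, the product of the first $n$ blocks has norm at least $cR^n$ for all $n$, with $c>0$.*

*For global minimizers, as $s\to1$ and $h\to\infty$, the frequency of $A_+$ in this sequence tends to $(5-\sqrt5)/10$.*

**Why the optimum avoids every cycle.** At each retention $r\in(0,1)$, the worst case is a mechanical word whose slope $\Gamma(r)$ varies continuously. Suppose $\Gamma$ is rational at a local minimizer. On at least one side of that point, the worst-case rate agrees to second order with the rate of the corresponding cycle. The logarithm of the cycle's rate must then have zero first derivative and nonnegative second derivative in $r$.

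This cannot happen. For every slope below $1/2$, that logarithm has strictly negative second derivative. At slope $1/2$ it has strictly positive first derivative. Slopes above $1/2$ never occur.

**Where concavity comes from.** The trace of a periodic mechanical word is a product of powers of $t_-$ and $T$ and a correction factor. The negative logarithm of the correction is a power series with nonnegative coefficients in

$$r/t_-^2,\qquad t_+/t_-,\qquad r/T.$$

All three quantities increase with $r$, and the first two are convex. The third need not be convex. We control it by showing that the trace, as a polynomial in $T$, has only real roots, all in $(-2r,2r)$. Appendix B contains the full argument.

## 5 PERIODIC TESTS AND THEIR LIMITS

**Theorem 3 (All cycles can pass at an infeasible interval).** *For every $h\ge1$ there are $s_h\in[(2h+1)^{-1/h},(h+1)^{-1/h}]$ and $r_h\in(0,1)$ such that every cycle in $\mathcal A_{s_h}$ has rate below one under $(h,r_h)$, but*

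$$h_\star(s_h)=h+1=h_J(s_h)+1. \tag{11}$$

*For each $n\ge2$ there is also an interval $[s_h,s_h+\kappa)$, with $\kappa>0$, on which $h_\star=h+1=h_J+1$ and every cycle of period at most $n$ has rate below one under $(h,r_h)$.*

*Proof.* The function $s\mapsto\min_rR(s,h,r)$ is continuous. It is nondecreasing because the classes are nested. By (9), using $r=0$ for the upper bound, it lies between $(h+1)s^h$ and $(2h+1)s^h$. It therefore equals one at some $s_h$ in the stated range. Let $r_h$ be a minimizer there. Theorem 2 shows that every cycle has rate below one.

The matrices $A/s$, in the coordinates (6), range over a compact set independent of $s$ (Appendix A.1). The largest rate among cycles of period at most $n$ is therefore attained and is continuous in $s$. It stays below one on some interval $[s_h,s_h+\kappa)$.

On this interval (4) holds, so $h_J\le h$. No retention is stable at $h$, and Theorem 1(3) excludes every shorter interval. Thus $h+1\le h_\star\le h_J+1\le h+1$. ∎

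Since $s_h\to1$, the upper value in (5) occurs on intervals of margins accumulating at one. No bound on the period makes cycle testing exact.

**A rational example.** Take $s=7/15$ and $h=1$. Then $225F_1=98r-34$. At $r=7/20$ we have $F_1>0$ and $F_2>0.002$, so $h_J=1$.

Any stable retention must exceed $17/49$, so $k=s(1-r)$ lies in $[0,32/105)$. On that range,

$$\operatorname{tr}(M_+M_-^2)=t_-T-rt_+=10+\tfrac k7(19-59k-7k^2)\ge10.$$

The determinant of this product is at most one, so its spectral radius is at least $5+\sqrt{24}>s^{-3}$. The cycle $(A_-,A_-,A_+)$ therefore diverges at every retention that passes (4). Hence $h_\star(7/15)=2$.

## 6 DISCUSSION

For the scalar class with constant retention, adding further witnesses can raise the two-cycle lower bound by at most one step, and that step is sometimes needed. At the rate-minimizing retention, no cycle is extremal.

The numerical difference is small. Since $t_-\le\varrho_2+r/\varrho_2$, inequality (9) shows that the two cycles give $R$ within a factor $1+(h+1)^{-2}$. Theorem 1(2) is thus a nearly lossless design test. Theorem 2 matters for exact computation: a method that certifies the joint spectral radius by finding an extremal product cannot succeed at the optimum. We have not determined whether the minimizing retention is unique.

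## A PROOFS FOR THE INTERVAL RULE

Matrix inequalities and absolute values are entrywise, and $\|M\|$ is the sum of the absolute entries. A nonnegative $2\times2$ matrix with spectral radius $\rho>0$ has real eigenvalues $\rho$ and $\det/\rho$.

### A.1 Domination of the whole class

For $A\in\mathcal A_s$, put $\tau=\operatorname{tr}(A)/s$ and $D=\beta/s^2$. The Schur criterion describes the class by $0\le D\le1$ and $|\tau|\le1+D$. Set $b_\pm=(1+D\pm\tau)/2$, so that $b_\pm\ge0$ and $b_++b_-\le2$.

Since $x+y=e$ and $x-y=s(e-v)$, the map $A/s$ sends $(x+y,\,x-y)$ to $(\tau(x+y)-D(x-y),\ x+y)$. Its matrix in the coordinates $(x,y)$ is therefore

$$G=\begin{pmatrix}1-b_-&b_+\\-b_-&b_+-1\end{pmatrix}.$$

The rules $A_+$ and $A_-$ correspond to $(b_+,b_-)=(2,0)$ and $(0,2)$.

**Lemma 1.** *With $\vartheta=b_+/2$, we have $|G^h|\le\vartheta U_++(1-\vartheta)U_-$.*

*Proof.* Let $\lambda_1,\lambda_2$ be the eigenvalues of $G$, and let $u_h=\sum_{j=0}^{h-1}\lambda_1^j\lambda_2^{h-1-j}$. Then $G^h=u_hG-Du_{h-1}I$ and $|u_h|\le h$. The off-diagonal entries of $|G^h|$ are thus at most $hb_+=2h\vartheta$ and $hb_-\le2h(1-\vartheta)$.

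For the diagonal entries, write $g=b_+y-b_-x$, so that $G(x,y)=(x+g,\,g-y)$. Expanding gives

$$b_-(x+g)^2+b_+(g-y)^2=b_-x^2+b_+y^2-(2-b_+-b_-)g^2.$$

Hence $b_-x^2+b_+y^2$ never increases. If $b_->0$, starting from $(1,0)$ gives $|(G^h)_{11}|\le1$. If $b_-=0$, the matrix is triangular and this entry equals one. The same argument gives $|(G^h)_{22}|\le1$. ∎

Because $K\ge0$, every product of normalized blocks $G^hK$ is dominated by a convex combination of products of $U_\pm K$. The rules $A_\pm$ realize these products up to sign. Moving one factor $K$ between the ends of a product shows that $\{U_\pm K\}$ and $\{KU_\pm\}$ have the same joint spectral radius. This proves $R=s^h\varrho$ and Theorem 1(1).

### A.2 Proof of (9)

The bound $\varrho_2\le\varrho$ is immediate. By Cayley–Hamilton,

$$M_\pm^2=t_\pm M_\pm-rI\le t_\pm M_\pm. \tag{12}$$

Since $t_+\le t_-$, any product of length $n$ is at most $t_-^{\,n-m}$ times an alternating product of some length $m\le n$. The latter has norm $O(m\,\rho(M_+M_-)^{m/2})$. This proves the upper bound.

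For the lower bound, suppose $\rho(M_-)<h+1$, and set $\ell=h+1+r/(h+1)$. Then $t_+\le t_-<\ell$. Also $t_++t_-=2\ell-2rh^2/(h+1)$. From $(\ell-t_+)(\ell-t_-)>0$ and $\ell\le2(h+1)$ we get

$$t_+t_->\ell^2-\frac{2rh^2\ell}{h+1}\ge\ell^2-4rh^2.$$

Thus $T>\ell^2-2r=(h+1)^2+r^2/(h+1)^2$, which gives $\rho(M_+M_-)>(h+1)^2$. ∎

### A.3 Remaining parts of Theorem 1

We have $F_1=\det(I-pM_-)$ and $F_2=\det(I-p^2M_+M_-)$. The smaller eigenvalues of $M_-$ and $M_+M_-$ are at most one. So $F_1>0$ means $p\rho(M_-)<1$, and $F_2>0$ means $p^2\rho(M_+M_-)<1$. The condition $F_1>rp^2$ means $pt_-<1$. Part 2 now follows from (9).

Under the hypothesis of part 3 or part 4, $s^h\varrho_2<1$. Since $(1+1/h)^h\le h+1\le\varrho_2$, this gives $s(1+1/h)<1$. Both $s^k$ and $ks^k$ then decrease for integers $k\ge h$. Showing the block length explicitly,

$$s^kU_\pm(k)\le s^hU_\pm(h)\qquad(k\ge h). \tag{13}$$

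Together with Lemma 1, this proves part 3.

For part 4, inequality (13) shows that $F_2>0$ persists at $h+1$. Moreover $t_-(h)\le\varrho_2+r/\varrho_2\le\varrho_2+r/(h+1)$, so

$$t_-(h+1)=(1+1/h)\,t_-(h)-(1+r)/h\le(1+1/h)\varrho_2.$$

Therefore $s^{h+1}t_-(h+1)<1$, and part 2 applies at $h+1$. ∎

## B COMPLETE ANALYSIS OF THE OPTIMAL RETENTION

Fix $s$ and $h$. Unless stated otherwise, $0<r<1$, so $K$ and $M_\pm$ have positive entries. Write $\Phi(r)=\log\varrho$. For a word $w=\omega_1\cdots\omega_n$, let $M_w=M_{\omega_n}\cdots M_{\omega_1}$. Its length is $|w|$, its number of plus signs is $|w|_+$, and its slope is $|w|_+/|w|$.

We record some consequences of (3). The function $t_-$ is positive, affine and strictly decreasing in $r$. Also $T=T_0+T_1r+T_2r^2$, where

$$T_0=(1-s^2)h^2+2h+1,\quad T_1=2(1+s^2)h^2,\quad T_2=(1-s^2)h^2-2h+1. \tag{14}$$

Put $\Lambda=\rho(M_+M_-)$. Then $\Lambda\ge T-r\ge t_+^2+r$, so $t_+<\varrho$. The affine function $T'$ has values $T_1$ and $4h^2-4h+2$ at $r=0$ and $r=1$, both at least two. Differentiating $\Lambda+r^2/\Lambda=T$ gives

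$$\Lambda'=\frac{T'-2r/\Lambda}{1-r^2/\Lambda^2}>0. \tag{15}$$

### B.1 Mechanical words attain the rate

The next lemma is known in substance (Bousch & Mairesse, 2002; Morris & Sidorov, 2013; Laskawiec, 2024). We prove the form we need, which also covers cycles in the full class. The method is that of Kozyakin (2005), using the extremal norms of Barabanov (1988).

**Lemma 2.**

(a) *All mechanical words of slope $\gamma$ have the same exponent $B(\gamma,r)=\lim_n n^{-1}\log\|M_{\omega_1\cdots\omega_n}\|\le\Phi(r)$. It is continuous in $\gamma$.*

(b) *There is a continuous $\Gamma:(0,1)\to[0,1/2]$ such that some mechanical word of slope $\Gamma(r)$ satisfies $\|M_{\omega_1\cdots\omega_n}\|\ge c\varrho^n$ with $c>0$. In particular, $B(\Gamma(r),r)=\Phi(r)$.*

(c) *If a cycle in $\mathcal A_s$ has rate $R(s,h,r)$, then $\Gamma(r)$ is rational.*

**Step 1: the exponent.** The columns of $K$ sum to one. If $c_0$ is its smallest entry, each coordinate of a vector in $K\mathbb R_+^2$ is at least $c_0$ times the sum of its coordinates. Hence, for nonempty words,

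$$c_0\|M_{w_1}\|\|M_{w_2}\|\le\|M_{w_1w_2}\|\le\|M_{w_1}\|\|M_{w_2}\|.$$

Cut a mechanical word into pieces of length $k$ and average over the $k$ possible offsets. Its upper and lower exponents then lie within $|\log c_0|/k$ of

$$\frac1k\int_0^1\log\|M_{\omega_1\cdots\omega_k}\|\,d\phi.$$

Here the average along the rotation orbit equals the integral. For irrational slopes this is equidistribution. For a rational slope with denominator $q$, the integrand is constant on each interval $[j/q,(j+1)/q)$, and the orbit visits these intervals equally often. The integral is continuous in $\gamma$. Letting $k\to\infty$ proves (a).

**Step 2: an extremal function.** Consider the convex, positively homogeneous, coordinatewise nondecreasing functions $N$ on $\mathbb R_+^2$ with $N(1,1)=1$. They satisfy $\min(x,y)\le N(x,y)\le\max(x,y)$ and are 1-Lipschitz in the maximum norm. They form a compact convex subset of $C([0,1]^2)$.

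Apply Schauder's theorem to the map $N\mapsto\max_\pm N\circ M_\pm$, normalized at $(1,1)$. This gives a solution of

$$\varrho N(z)=\max\{N(M_+z),N(M_-z)\}. \tag{16}$$

The constant in (16) must be $\varrho$, as one sees by iterating, because $N$ is comparable to $x+y$ on $K\mathbb R_+^2$.

Call a positive trajectory $z_n=M_{\omega_n}z_{n-1}$, and its word, *extremal* if $N(z_n)=\varrho N(z_{n-1})$ for all $n$. An extremal trajectory starts from every positive vector. By (12) and $t_+<\varrho$, an extremal word never contains $++$.

**Step 3: extremal words are balanced.** Let $\sigma=y/x$ and $L=N\circ K$. Then $N(M_+(1,\sigma))=L(1+2h\sigma,\sigma)$ and $N(M_-(1,\sigma))=L(1,2h+\sigma)$. For $\tilde\sigma>\sigma>0$, monotonicity and homogeneity give

$$\frac{N(M_+(1,\tilde\sigma))}{N(M_+(1,\sigma))}\ge\frac{1+2h\tilde\sigma}{1+2h\sigma}>\frac{2h+\tilde\sigma}{2h+\sigma}\ge\frac{N(M_-(1,\tilde\sigma))}{N(M_-(1,\sigma))}.$$

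So if $+$ is extremal at $\sigma$, then $-$ is not extremal at $\tilde\sigma$. Both matrices act increasingly on $\sigma$. Every output ratio of $M_+$ is below every output ratio of $M_-$, because this holds for $U_\pm$ and $\det K>0$.

Take two extremal trajectories, with ratios $\sigma_n,\tilde\sigma_n$ and with $S_n,\tilde S_n$ plus signs among their first $n$ letters. We claim that

$$(S_n,\sigma_n)<(\tilde S_n+1,\tilde\sigma_n)$$

in lexicographic order. This holds at $n=0$, and the induction has two cases.

- If $S_n=\tilde S_n+1$, then $\sigma_n<\tilde\sigma_n$. The next letters cannot be $(+,-)$, and each other choice preserves the order.
- If $S_n\le\tilde S_n$, the first components can become equal only through the letters $(+,-)$. In that case $\sigma_{n+1}<\tilde\sigma_{n+1}$.

Shifts of extremal words are extremal. Therefore the numbers of plus signs in all length-$n$ factors of all extremal words lie in a set $\{c_n,c_n+1\}$. Cutting into such factors and letting $n\to\infty$ shows that all extremal words have one frequency $\Gamma\le1/2$, with

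$$c_n\le n\Gamma\le c_n+1. \tag{17}$$

**Step 4: a mechanical tail.** For an extremal word put $d_n=S_n-n\Gamma$. By (17), $|d_n-d_m|\le1$.

If $\Gamma$ is irrational, the $d_n$ are distinct. With $\phi=\sup d_n$, we then have $\phi-1<d_n\le\phi$ for all but at most one $n$.

If $\Gamma=i/q$ in lowest terms, (17) shows that the integers $d_{n+q}-d_n$ are all nonnegative or all nonpositive. Since $d_n$ is bounded, they eventually vanish. On that tail $|d_n-d_m|=1$ is impossible, because it would force $q\mid n-m$. Taking $\phi$ to be the maximum on the tail again gives $\phi-1<d_n\le\phi$.

In both cases $S_n=\lfloor n\Gamma+\phi\rfloor$ for large $n$. A tail of the word is thus mechanical and extremal, which gives the growth bound in (b).

**Step 5: continuity.** First, $\Gamma$ does not depend on the solution $N$ of (16). Let $z_n$ be extremal for another solution. Then $N(z_n)/\varrho^n$ is nonincreasing and has a positive limit. Any limit point of the shifted, normalized trajectories is therefore extremal for $N$. Its factors occur in the original word, so the two frequencies agree by (17).

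Now let $r_k\to r\in(0,1)$. Along a subsequence, solutions $N_k$ converge and so do their extremal words started at $(1,1)$. The limits are a solution and an extremal word at $r$. The prefixes of any length $n$ eventually coincide, so (17) gives $|\Gamma(r_k)-\Gamma(r)|\le2/n$ for large $k$. This applies to every subsequence, which completes (b).

**Step 6: cycles in the full class.** Suppose a cycle of period $n$ has rate $R$. By Lemma 1, some positive matrix

$$\Pi=\prod_{j=1}^n\big(\vartheta_jM_++(1-\vartheta_j)M_-\big)$$

has spectral radius at least $\varrho^n$. Let $z$ be its Perron vector, and expand $\Pi^k=\sum_w\pi_wM_w$ as a convex combination. Then

$$\varrho^{kn}N(z)\le N(\Pi^kz)\le\sum_w\pi_wN(M_wz)\le\varrho^{kn}N(z).$$

Every word of positive weight is therefore extremal from $z$. If $w$ has positive weight in $\Pi$, then $w^k$ has positive weight in $\Pi^k$. So $www\cdots$ is extremal and $\Gamma=|w|_+/n$. ∎

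### B.2 Concavity in the retention

The *Christoffel tree* has root $(-,+)$, and a pair $(w_1,w_2)$ has children $(w_1,w_1w_2)$ and $(w_1w_2,w_2)$. The words that occur in it are the Christoffel words. We use these standard facts (Berstel et al., 2008, Part I).

- Each rational in $(0,1)$ is the slope of $w_1w_2$ for exactly one pair.
- Every pair satisfies $|w_1||w_2|_+-|w_2||w_1|_+=1$.
- The Christoffel words with slopes strictly between those of $w_1$ and $w_2$ are the concatenations formed at $(w_1,w_2)$ and its descendants.
- The periodic repetition of a Christoffel word is mechanical.

In particular, $B(\gamma,r)=|w|^{-1}\log\rho(M_w)$ when $w$ is the Christoffel word of slope $\gamma$. This is analytic in $r$, since the Perron eigenvalue is simple.

**Lemma 3.** *For every $\gamma\in[0,1/2]$, the function $r\mapsto B(\gamma,r)-(1-2\gamma)\log t_-$ is concave on $(0,1)$.*

**Step 1: a series with nonnegative coefficients.** Abbreviate $\operatorname{tr}M_w$ and $\det M_w$ to $\operatorname{tr}w$ and $\det w$. For $w=w_1w_2$, Cayley–Hamilton gives

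$$\begin{aligned}\operatorname{tr}(w_1w)&=\operatorname{tr}w_1\operatorname{tr}w-\det w_1\operatorname{tr}w_2,\\ \operatorname{tr}(ww_2)&=\operatorname{tr}w_2\operatorname{tr}w-\det w_2\operatorname{tr}w_1.\end{aligned} \tag{18}$$

Define

$$\delta(w)=\frac{\det w}{(\operatorname{tr}w)^2},\qquad\theta(w_1,w_2)=1-\frac{\operatorname{tr}(w_1w_2)}{\operatorname{tr}w_1\operatorname{tr}w_2}.$$

With $\theta=\theta(w_1,w_2)$, we obtain

$$\delta(w)=\frac{\delta(w_1)\delta(w_2)}{(1-\theta)^2},\qquad\theta(w_1,w)=\frac{\delta(w_1)}{1-\theta},\qquad\theta(w,w_2)=\frac{\delta(w_2)}{1-\theta}. \tag{19}$$

Slopes in $(0,1/2)$ come from the subtree rooted at $(-,\,-+)$. At that pair,

$$\delta(-)=\xi_1,\quad\delta(-+)=\xi_3^2,\quad\theta=\xi_2\xi_3,\qquad\text{where}\quad\xi=\Big(\frac r{t_-^2},\ \frac{t_+}{t_-},\ \frac rT\Big).$$

Regard the $\xi_i$ as independent complex variables with $|\xi_1|\le1/4$, $|\xi_2|\le1$ and $|\xi_3|\le1/2$. Their actual values are positive and lie in the interior of this polydisc. Recursion (19) preserves the bounds $|\delta|\le1/4$ and $|\theta|\le1/2$. It also preserves the property of being a power series in $\xi$ with nonnegative coefficients that converges on the polydisc.

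Set $E_-=E_{-+}=0$ and $E_{w_1w_2}=E_{w_1}+E_{w_2}-\log(1-\theta(w_1,w_2))$. Each $E_w$ is such a series. For a Christoffel word $w$ of slope in $(0,1/2)$, with $n=|w|$ and $m=|w|_+$, induction gives

$$\operatorname{tr}w=t_-^{\,n-2m}\,T^m\,e^{-E_w(\xi)}. \tag{20}$$

We will show that $m\log T-E_w(\xi)$ is concave in $r$.

**Step 2: freezing two variables.** The function $\xi_1=r\cdot t_-^{-2}$ is a product of positive, increasing, convex functions, so it is increasing and convex. Next, $\xi_2'=4hs/t_-^2$ is positive and increasing. Finally, $\xi_3'=(T_0-T_2r^2)/T^2>0$.

Fix $r_0\in(0,1)$ and put $\tilde E(r)=E_w(\xi_1(r_0),\xi_2(r_0),\xi_3(r))$. All partial derivatives of $E_w$ are nonnegative at $\xi(r_0)$. At $r_0$, the chain rule therefore gives

$$\frac{d^2}{dr^2}E_w(\xi)=\sum_{i,j}\partial_{ij}E_w\,\xi_i'\xi_j'+\sum_i\partial_iE_w\,\xi_i''\ \ge\ \partial_{33}E_w\,(\xi_3')^2+\partial_3E_w\,\xi_3''=\tilde E''. \tag{21}$$

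**Step 3: real roots in the remaining variable.** We use a half-plane argument of the kind familiar from continued fractions and from Heilmann & Lieb (1972). Let $\lambda_\pm,\mu_\pm>0$ be the eigenvalues of $M_\pm$ at $r_0$. For complex $\zeta$, set

$$\tilde M_+=\begin{pmatrix}\lambda_+&\zeta\\0&\mu_+\end{pmatrix},\qquad\tilde M_-=\begin{pmatrix}\lambda_-&0\\\zeta&\mu_-\end{pmatrix}.$$

These matrices have the same traces and determinants as $M_\pm$ at $r_0$. Their product has trace $X=\lambda_+\lambda_-+\mu_+\mu_-+\zeta^2$. By (18), $\operatorname{tr}\tilde M_w$ is a polynomial $Q(X)$. Step 1 applies to this pair whenever $|X|\ge2r_0$, and gives

$$Q(X)=t_-(r_0)^{n-2m}X^m\exp\big[-E_w(\xi_1(r_0),\xi_2(r_0),r_0/X)\big]. \tag{22}$$

Hence $Q$ has degree $m$, and all its roots satisfy $|X|<2r_0$.

If $X$ is not real, we may choose $\zeta$ with $\operatorname{Re}\zeta>0$. The two matrices act on $\nu=x/y$ by

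$$\nu\mapsto(\lambda_+\nu+\zeta)/\mu_+,\qquad \nu^{-1}\mapsto(\mu_-\nu^{-1}+\zeta)/\lambda_-.$$

Each sends the open right half-plane onto a proper subset of itself, and so does $\tilde M_w^2$. If $\tilde M_w$ had trace zero, its square would be a nonzero scalar matrix and would act as the identity. Thus $Q(X)\ne0$.

The roots of $Q$ are therefore $r_0\tau_1,\dots,r_0\tau_m$ with real $\tau_j\in(-2,2)$. Substituting $X=r_0T(r)/r$ in (22) yields

$$m\log T(r)-\tilde E(r)=\text{const}+\sum_{j=1}^m\log\big(T(r)-\tau_jr\big). \tag{23}$$

**Step 4: each factor is log-concave.** The polynomial $T(r)-\tau_jr$ is positive on $(0,1)$ and has degree at most two. By (14),

$$T_1-\tau_j\ge2(h^2-1)\ge0,\qquad T_0T_2=\big((1-s^2)h^2+1\big)^2-4h^2\le(h^2-1)^2.$$

Its discriminant is thus nonnegative. It factors into real affine terms, so its logarithm is concave.

Equations (20), (21) and (23) show that $\log\operatorname{tr}w-(n-2m)\log t_-$ has nonpositive second derivative at $r_0$. Since $r_0$ was arbitrary, this function is concave.

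Finally, take Christoffel words with slopes in $(0,1/2)$ tending to $\gamma$ and lengths tending to infinity. We have $\rho(M_w)\le\operatorname{tr}w\le2\rho(M_w)$, so Lemma 2(a) gives $n^{-1}\log\operatorname{tr}w\to B(\gamma,r)$. Pointwise limits preserve concavity. ∎

### B.3 A second-order test at rational slopes

**Lemma 4.** *If $r_0\in(0,1)$ is a local minimizer of $\Phi$ and $\gamma_0=\Gamma(r_0)$ is rational, then*

$$\partial_rB(\gamma_0,r_0)=0,\qquad\partial_r^2B(\gamma_0,r_0)\ge0.$$

The functions $\psi_j$ below correspond to the plateau endpoints in Morris & Sidorov (2013, Theorem 2.3).

**Step 1: the neighboring words.** Let $w$ be the Christoffel word of slope $\gamma_0$, and put $q=|w|$. If $\gamma_0>0$, write $w=w_1w_2$ for its pair in the tree. If $\gamma_0=0$, take $w=-$ and $w_2=+$, and omit everything with index 1. Put $W=M_w$ and $W_j=M_{w_j}$.

The standard trace formula for a $2\times2$ commutator (see Laskawiec, 2024, Theorem 2.2) gives

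$$\det(M_+M_--M_-M_+)=4r^2-r(t_+^2+t_-^2)-T(T-t_+t_-).$$

This is negative because $T>T-t_+t_-\ge2r$. Passing to a child in the tree multiplies the commutator by a matrix of positive determinant. Hence $\det(WW_j-W_jW)<0$.

Work in an eigenbasis where $W=\operatorname{diag}(\lambda,\mu)$, with $\lambda>\mu>0$ and with the positive Perron vector first. The first coordinate is then positive on all positive vectors. For $V=W_j$, we have $\det(WV-VW)=(\lambda-\mu)^2V_{12}V_{21}$. Therefore

$$V_{11}>0,\qquad V_{12}V_{21}<0. \tag{24}$$

Define

$$\psi_j(r)=\log(W_j)_{11}-|w_j|\,B(\gamma_0,r).$$

These functions are analytic, since $(W_j)_{11}$ is the trace of $W_j$ times the Perron projection of $W$.

If $\gamma_0>0$, then $W=W_2W_1$. With $V=W_2$, this gives $(W_1)_{21}=-\lambda V_{21}/\det V$. Consequently

$$\lambda=(W_2)_{11}(W_1)_{11}-\lambda V_{12}V_{21}/\det V>(W_2)_{11}(W_1)_{11},$$

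which says that

$$\psi_1+\psi_2<0. \tag{25}$$

At $r_0$ we have $\lambda=\varrho^q$. Also $\rho(W^kW_j)\le\varrho^{kq+|w_j|}$ and $\lambda^{-k}\rho(W^kW_j)\to(W_j)_{11}$. Hence

$$\psi_j(r_0)\le0. \tag{26}$$

**Step 2: a bound for nearby slopes.** Let $V=W_j$, and orient the second basis vector so that $V_{21}>0>V_{12}$. Consider a positive vector with eigenbasis coordinates $(1,\chi)$, where $\chi\ge0$. The matrix $V$ multiplies its first coordinate by $V_{11}+V_{12}\chi\in(0,V_{11}]$. The new coordinate ratio is

$$\frac{V_{21}}{V_{11}}+\frac{\chi\det V}{V_{11}(V_{11}+V_{12}\chi)}>0.$$

The matrix $W$ multiplies the first coordinate by $\lambda$ and also preserves $\chi\ge0$. Starting from the Perron vector and iterating, a product of $k$ copies of $W$ and $l$ copies of $V$ has spectral radius at most $\lambda^kV_{11}^l$.

A Christoffel word of length $n$, with slope $\gamma$ between those of $w$ and $w_j$, is such a product. The determinant identity for pairs gives $l=qn|\gamma-\gamma_0|$. Therefore

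$$B(\gamma,r)\le B(\gamma_0,r)+q|\gamma-\gamma_0|\,\psi_j(r). \tag{27}$$

Lemma 2(a) extends this to irrational $\gamma$ in the same interval.

**Step 3: comparison at the minimum.** Let $\psi=\max\{\psi_1,\psi_2,0\}$. For $r$ near $r_0$, minimality and (27) give

$$B(\gamma_0,r_0)=\Phi(r_0)\le\Phi(r)\le B(\gamma_0,r)+q|\Gamma(r)-\gamma_0|\,\psi(r). \tag{28}$$

By (26), $\psi(r)=O(|r-r_0|)$. Since $\Gamma$ is continuous, the last term in (28) is $o(|r-r_0|)$. Using both sides of $r_0$ gives $\partial_rB(\gamma_0,r_0)=0$.

By (25), at most one $\psi_j$ vanishes at $r_0$. If one does, choose a side of $r_0$ on which its linear Taylor term is nonpositive. Otherwise choose either side. On that side $\psi(r)=O((r-r_0)^2)$, so the last term in (28) is $o((r-r_0)^2)$. This forces $\partial_r^2B(\gamma_0,r_0)\ge0$. ∎

### B.4 Proof of Theorem 2 for fixed $s$ and $h$

At $r=0$, we have $\varrho=t_-$ and $\Lambda=t_+t_-<t_-^2$. For small $r>0$, inequality (9) then gives $\varrho\le t_-(r)<t_-(0)$. At $r=1$, we have $\Lambda\ge4h^2+1>t_-^2$. Near that endpoint $\varrho=\sqrt\Lambda$, which is strictly increasing by (15). Neither endpoint is a local minimizer.

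Let $r_0\in(0,1)$ be a local minimizer, and suppose $\gamma_0=\Gamma(r_0)$ is rational. If $\gamma_0<1/2$, Lemma 3 gives

$$\partial_r^2B(\gamma_0,r_0)\le-(1-2\gamma_0)(t_-'/t_-)^2<0.$$

If $\gamma_0=1/2$, then $B=\frac12\log\Lambda$ has positive derivative by (15). Both cases contradict Lemma 4.

Thus $\Gamma(r_0)$ is irrational. By Lemma 2(c), no cycle attains $R$. Lemma 2(b) supplies the Sturmian sequence and its growth bound. The bound transfers to the blocks $A_\pm^hJ$, because they are simultaneously similar to $(\pm s)^hM_\pm$. ∎

### B.5 The limiting frequency

Let $s\to1$ and $\varepsilon=1/(2h)\to0$. Then $\varepsilon t_-\to1-r$ and $\varepsilon^2T\to r$, uniformly on $[0,1]$. Since $\rho(M_-)\ge t_--1$ and $\Lambda\ge T-1$, inequality (9) gives $\varepsilon\varrho\to\max\{1-r,\sqrt r\}$ uniformly. Global minimizers $r_0$ therefore tend to $r_\star=(3-\sqrt5)/2$, the limit found by Anonymous (2026).

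For $r$ in a compact subset of $(0,1)$, both $\xi_1$ and $\xi_3$ tend to zero. For any $\kappa\le1/4$, recursion (19) preserves the bounds $\delta\le\kappa$ and $\theta\le2\kappa$. Hence $E_w/|w|\to0$ uniformly in $w$. By (20),

$$B(\gamma,r)+\log\varepsilon\ \longrightarrow\ B_0(\gamma,r)=(1-2\gamma)\log(1-r)+\gamma\log r, \tag{29}$$

uniformly in $\gamma\in[0,1/2]$ and locally uniformly in $r$.

Pass to a subsequence on which $\Gamma(r_0)\to\bar\gamma$. By continuity, choose $r^-<r_0<r^+$ with $|r^\pm-r_0|\le\varepsilon$ and $|\Gamma(r^\pm)-\Gamma(r_0)|\le\varepsilon$. Then

$$B(\Gamma(r^\pm),r^\pm)=\Phi(r^\pm)\ge\Phi(r_0)\ge B(\Gamma(r^\pm),r_0).$$

So $B(\Gamma(r^+),\cdot)$ has a nonnegative secant slope on $[r_0,r^+]$, and $B(\Gamma(r^-),\cdot)$ has a nonpositive one on $[r^-,r_0]$.

Both functions are concave by Lemma 3. After adding $\log\varepsilon$, both converge to the differentiable function $B_0(\bar\gamma,\cdot)$. Their secant slopes on intervals shrinking to $r_\star$ therefore converge to $\partial_rB_0(\bar\gamma,r_\star)$, which must be zero. Solving $\bar\gamma/r_\star=(1-2\bar\gamma)/(1-r_\star)$ gives

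$$\bar\gamma=\frac{r_\star}{1+r_\star}=\frac{5-\sqrt5}{10}.$$

This completes the proof of Theorem 2. ∎
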